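\documentclass[a4paper,11pt]{article}
\usepackage[margin=2.5cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\numberwithin{equation}{section}
\newcommand{\vm}{v_{\max}}
\newcommand{\Ht}{\tilde H}

\title{A Square-Root Law for the Peak Braking of Speed-Limited\\
CTH Platoons That Close Gaps at a Guaranteed Rate}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The nonlinear Constant Time Headway (CTH) controller of Theodosis, Samii and
Bekiaris-Liberis enforces a speed limit, gives each spacing error dynamics
that do not involve the preceding vehicle, and saturates the spacing feedback
at a level $b$ to moderate accelerations. This paper determines how much such
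a saturation can achieve in long platoons. We consider vehicles that cruise at
the speed limit with equal surplus gaps, behind a leader that stops
arbitrarily gently. For every strategy that keeps the speed bounds and the
spacing-error estimate of that controller, even a centralized and non-causal
one, the worst deceleration over all gaps and platoon lengths is at least of
order $\sqrt b$ as $b\to0$. For a common time-headway we find the optimal
value up to an additive $O(b)$ term, by a matching construction that uses
preview. We also bound the accelerations of the original controller uniformly
in the platoon length; with its quadratic gain, it is asymptotically within a
factor $1.92$ of the optimum. Finally, a modified decentralized controller
keeps safety and $L^p$ string stability and, from equal initial speeds, never
exceeds the larger of $2b$ and the leader's peak acceleration. In the above
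scenario its cost is a delay in gap closing, which is asymptotically the
smallest possible.
\end{abstract}

\section{Introduction}

An Adaptive Cruise Control (ACC) system has to remove surplus distance to the
vehicle ahead, and it has to do so comfortably. For a single follower the two
goals are easy to reconcile: the feedback on the spacing error is saturated,
so that a large gap is closed at a moderate rate (see for instance
\cite{Qin}). In a platoon, each follower must also reproduce the corrections
made by all vehicles in front of it. It is then unclear whether small
individual corrections lead to small accelerations.

Under the Constant Time Headway (CTH) policy, a suitable gain on the relative
speed removes the preceding vehicle from the dynamics of the spacing error
(see \cite{Rajamani}, \cite{Wijnbergen}, and \cite{Barkai} for a recent use in
safety analysis). If all spacing errors are initially zero, accelerations do
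not grow along such a string \cite{Davis}. Theodosis, Samii and
Bekiaris-Liberis \cite{TSB} added to this design a speed-dependent gain, which
keeps speeds in $[0,\vm]$, and a saturation, which bounds the spacing feedback
by a constant $b$. They proved collision avoidance, stability, and $L^p$
string stability of the speeds for non-zero initial errors. For the
accelerations they gave the bound $\vm/h+b$, where $h$ is the time-headway,
and noted that it is conservative \cite[Section 6.4]{TSB}. That bound does not
become small when the leader is gentle and $b$ is small.

Several limitations of platoon control are known for constant spacing (see for
instance \cite{Farnam}, \cite{Seiler}). The closest to the present work is the
peaking phenomenon of Jovanovi\'c, Fowler, Bamieh and D'Andrea
\cite{Jovanovic}: a common convergence rate for all vehicles can force speeds
and inputs that grow with the platoon length. On the design side, it is
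customary to relax the tracking objective when it conflicts with a constraint,
as in barrier-function methods \cite{Ames}. The input-constrained funnel
controller of Trakas, Bechlioulis and Berger \cite{Trakas} relaxes the spacing
requirement while propulsion saturates, and its authors remark that input
limits are incompatible with prescribed upper bounds on the distances. To our
knowledge, the braking that a given rate of gap closing requires in a CTH
platoon has not been determined.

In this paper we determine it for the approach of free-flowing traffic to a
stop. The vehicles start at the speed limit with a common surplus gap, which is
an equilibrium of the controller of \cite{TSB}, and the leader slows down as
gently as we please. The requirement is the one which that controller meets:
speeds stay in $[0,\vm]$, and the surplus stays non-negative and shrinks at
the rate $w\chi(v)$, down to a tolerance of order $b$. Here $w=hb$ and $\chi$
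is the speed-dependent gain. With the worst case taken over gaps and platoon
lengths, the contributions are the following.
\begin{enumerate}
\item Every strategy that meets the requirement needs a deceleration of at
least
\begin{equation}\label{eq:law}
\sqrt{2\Gamma(0)\,b/h}-O(b),\qquad
\Gamma(0)=\max_{0\le v\le\vm}\ \frac{v}{\vm}\int_v^{\vm}\chi(y)\,dy .
\end{equation}
The proof is kinematic, so communication and preview do not help.

\item The leading term in \eqref{eq:law} is exact. It is attained by
trajectories that use preview of the preceding vehicle. We also obtain the
trade-off between braking and an allowed delay in gap closing, to the same
accuracy.

\item From equal initial speeds and arbitrary safe spacings, the accelerations
under the controller of \cite{TSB} exceed the leader's peak acceleration by at
most $2\sqrt{b\vm/(\pi h)}+2b$. That controller is therefore optimal in order
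among all strategies that meet the requirement.

\item A gain that depends on the relative speed replaces the square root by
$2b$. It preserves the safe set, the $L^p$ estimates for the speeds, and
global asymptotic stability at interior speeds. In the stopping scenario it
delays gap closing by the asymptotically least possible amount.
\end{enumerate}

The mechanism behind the lower bound is the classical steepening of a
deceleration into a traffic shock (\cite{Lighthill}, \cite{Newell}). We
measure it with the Legendre transform of the trajectories, a device borrowed
from the theory of conservation laws \cite{Lax}. The construction uses the
familiar idea of braking as late as a spacing constraint allows (compare
\cite{Ames}, \cite{Gipps}).

Section \ref{sec:model} recalls the controller of \cite{TSB} and states the
gap-closing requirement. Section \ref{sec:lower} contains the lower bound and
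the matching construction. Section \ref{sec:upper} bounds the accelerations of
the controller of \cite{TSB}, and Section \ref{sec:design} presents the
modified design. The bounds are evaluated numerically in Section
\ref{sec:num}. All proofs are collected in Section \ref{sec:proofs}, and
Section \ref{sec:conc} concludes.

\medskip
\noindent\textbf{Notation.} The following conventions are used.

\noindent $*$ $\mathbb R_+=[0,+\infty)$, $x^+=\max\{x,0\}$, and
$\lceil x\rceil$ is the least integer not smaller than $x$.

\noindent $*$ $\|f\|_{[0,t],p}$ is the $L^p$ norm of $f$ on $[0,t]$, and
$\|f\|_\infty$ is the essential supremum of $|f|$.

\noindent $*$ $f*g$ is the convolution on $\mathbb R$. In a convolution,
functions on $\mathbb R_+$ are extended by zero.

\noindent $*$ Relations that involve derivatives of Lipschitz functions hold
almost everywhere.

\section{Gap Closing Under the Nonlinear CTH-Based Controller}\label{sec:model}

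A platoon of $n$ followers is described by
\begin{equation}\label{eq:model}
\dot s_i=v_{i-1}-v_i,\qquad \dot v_i=u_i,\qquad i=1,\ldots,n,
\end{equation}
where $s_i$ is the spacing, $v_i$ the speed and $u_i$ the acceleration of
vehicle $i$. The leader speed $v_0:\mathbb R_+\to[0,\vm]$ is continuous. A
\emph{motion} is a solution of \eqref{eq:model} on $\mathbb R_+$ with
measurable, locally bounded inputs, however these are generated. Given
time-headways $h_i>0$, vehicle lengths $\ell_i$ and standstill distances
$r_i>\ell_i$, set
\[
H_i=s_i-r_i-h_iv_i,\qquad \rho_i=\frac{v_{i-1}-v_i}{h_i}.
\]
The saturated controller of \cite{TSB} is
\begin{equation}\label{eq:tsb}
u_i=\rho_i+\beta_i\chi(v_i)\sigma(H_i),\qquad
\sigma(H)=\Ht\tanh(H/\Ht),
\end{equation}
with $\beta_i,\Ht>0$. The gain $\chi\in C^1([0,\vm])$ vanishes at $0$ and
$\vm$ and is positive in between. We normalize it by $\max\chi=1$ and extend
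it by zero. The main example in \cite{TSB} is
\begin{equation}\label{eq:quad}
\chi(v)=4v(\vm-v)/\vm^2 .
\end{equation}
By \cite[Theorem 2]{TSB}, every solution of \eqref{eq:model}, \eqref{eq:tsb}
that starts in the collision-free set
\[
D=\{(s,v)\in\mathbb R^{2n}:\ 0\le v_i\le\vm,\ s_i>\ell_i+h_iv_i,\ i=1,\ldots,n\}
\]
exists for all $t\ge0$ and remains in $D$. Along solutions,
$\dot H_i=-h_i\beta_i\chi(v_i)\sigma(H_i)$. The next lemma records what this
equation gives.

\begin{lemma}\label{lem:H}
Let $h,\beta>0$, let $\lambda:\mathbb R_+\to\mathbb R_+$ be continuous, and
let $\dot H=-h\beta\lambda(t)\sigma(H)$. Then $H$ keeps its sign, $|H|$ is
non-increasing, and $H(t)\to0$ if $\int_0^\infty\lambda=+\infty$. If
$H(0)=R>0$, then
\[
0\le H(t)\le\Big(R-h\beta\Ht\int_0^t\lambda(y)\,dy\Big)^++\frac{\Ht}{2},
\qquad t\ge0 .
\]
\end{lemma}

We study the \emph{free-flow state} with surplus gap $R>0$,
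\begin{equation}\label{eq:free}
v_i(0)=\vm,\qquad H_i(0)=R,\qquad i=1,\ldots,n .
\end{equation}
It belongs to $D$, and it is an equilibrium of \eqref{eq:model},
\eqref{eq:tsb} when $v_0\equiv\vm$. We call the leader \emph{$\alpha$-gentle}
if $v_0$ is Lipschitz, $v_0(0)=\vm$ and $-\alpha\le\dot v_0\le0$.

\begin{definition}\label{def:adm}
Let $w>0$ and $T,\varepsilon\ge0$. A motion that starts from \eqref{eq:free}
is \emph{$(w,T,\varepsilon)$-admissible} if, for all $t\ge0$ and
$i=1,\ldots,n$, we have $0\le v_i(t)\le\vm$ and
\begin{equation}\label{eq:adm}
0\le H_i(t)\le\big(R-w(\Theta_i(t)-T)^+\big)^++\varepsilon,\qquad
\Theta_i(t):=\int_0^t\chi(v_i(y))\,dy .
\end{equation}
\end{definition}

Here $w$ is the closing speed, $\varepsilon$ is a tolerance, and $T$ is an
allowed delay, measured on the clock $\Theta_i$. This clock does not run at
the speed limit, where a vehicle may be unable to close its gap. When
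$h_i=h$ and $\beta_i=\beta$, Lemma \ref{lem:H} shows that \eqref{eq:tsb}
produces $(w,0,\Ht/2)$-admissible motions behind every leader, with
\begin{equation}\label{eq:wb}
w=hb,\qquad b=\beta\Ht .
\end{equation}
The constant $b$ is the saturation level of the spacing term in
\eqref{eq:tsb}.

\begin{remark}\label{rem:class}
Definition \ref{def:adm} is not tied to \eqref{eq:tsb}. Suppose that a
controller keeps speeds in $[0,\vm]$ and yields $\dot H_i=-\phi(H_i,v_i)$,
where $\phi$ is locally Lipschitz, $\phi(0,v)=0$, $\phi(H,v)\ge0$ for $H\ge0$,
and $\phi(H,v)\ge w\chi(v)$ for $H\ge\varepsilon$. Its motions from
\eqref{eq:free} are $(w,0,\varepsilon)$-admissible, because $H_i$ is
non-negative and non-increasing, and $H_i\le R-w\Theta_i$ as long as
$H_i>\varepsilon$.
\end{remark}

\section{The Least Braking Compatible With Gap Closing}\label{sec:lower}

For $v\in[0,\vm]$ and $z\ge0$, define
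\begin{equation}\label{eq:Gamma}
X(v)=\int_v^{\vm}\chi(y)\,dy,\qquad
\Gamma(z)=\max_{0\le v\le\vm}\ \frac{v}{\vm}\big(X(v)-z\big).
\end{equation}
The function $\Gamma$ is continuous and non-increasing. It is positive for
$z<X(0)$ and zero for $z\ge X(0)$. Our main result is the following.

\begin{theorem}\label{thm:lower}
Let $A,w>0$ and $T,\varepsilon\ge0$ with $AT<X(0)$. Let $\bar v$ attain the
maximum that defines $\Gamma(AT)$, and set
\begin{equation}\label{eq:R}
R=\frac wA\big(X(\bar v)-AT\big)>0 .
\end{equation}
Suppose that the leader travels a finite distance
$d=\int_0^\infty v_0(t)\,dt$. If there is a $(w,T,\varepsilon)$-admissible
motion from \eqref{eq:free} with $u_i\ge-A$ for all $i$, then
\begin{equation}\label{eq:lower}
\frac1n\sum_{i=1}^n(h_iA+w)^2+2A\Big(\varepsilon+\frac dn\Big)\ \ge\ 2w\,\Gamma(AT).
\end{equation}
\end{theorem}

Theorem \ref{thm:lower} concerns trajectories only. It therefore covers
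centralized and non-causal strategies, as well as vehicle models of higher
order. The leader enters only through $d/n$, so a gentler leader postpones
the effect to longer platoons but does not remove it.

The next theorem is a converse for a common time-headway.

\begin{theorem}\label{thm:constr}
Let $h_i=h$ for all $i$, and let $A,w>0$ and $T\ge0$ satisfy
\begin{equation}\label{eq:suff}
hA>w+\sqrt{w^2+2w\,\Gamma(AT)} .
\end{equation}
Then there exists $\alpha>0$ such that, for every $n\ge1$, every $R>0$ and
every $\alpha$-gentle leader, there is a $(w,T,0)$-admissible motion from
\eqref{eq:free} with $-A\le u_i\le0$ for all $i$.
\end{theorem}

In this motion each follower stays at the speed limit as long as it can,
brakes at the rate $A$ until $H_i=0$, and then keeps $H_i=0$. The time at
which it starts braking is computed from the future trajectory of its
predecessor. Theorem \ref{thm:constr} thus shows that the lower bound is
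sharp, but it does not provide a feedback law.

For a common time-headway, call $A>0$ \emph{achievable} for
$(w,T,\varepsilon)$ if there is $\alpha>0$ such that, for all $n$, all $R>0$
and all $\alpha$-gentle leaders, some $(w,T,\varepsilon)$-admissible motion
satisfies $u_i\ge-A$ for all $i$. Let $A^*(w,T,\varepsilon)$ be the infimum of
the achievable values.

\begin{corollary}\label{cor:opt}
Let $h_i=h$ for all $i$. Every achievable $A$ satisfies
\begin{equation}\label{eq:nec}
(hA+w)^2+2A\varepsilon\ge2w\,\Gamma(AT).
\end{equation}
If $A_0>0$ is the unique solution of $h^2A_0^2=2w\,\Gamma(A_0T)$, then
\begin{equation}\label{eq:opt}
A_0-\frac wh-\frac{\varepsilon}{h^2}\ \le\ A^*(w,T,\varepsilon)\ \le\ A_0+\frac{2w}{h}.
\end{equation}
\end{corollary}

Take $T=0$, $\varepsilon=\Ht/2$ and $w$ as in \eqref{eq:wb}, and let
$\Ht\to0$ with $h$, $\beta$ and $\chi$ fixed. Then \eqref{eq:opt} reads
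\[
A^*=\sqrt{2\Gamma(0)\,b/h}+O(b),
\]
which is the law announced in \eqref{eq:law}. In this regime, the saturation
level must be divided by four to halve the worst braking.

\begin{remark}
\textbf{(a)} For the gain \eqref{eq:quad} and $x=v/\vm$, we have
$X(v)=\vm(\frac23-2x^2+\frac43x^3)$. The maximum that defines $\Gamma(0)$ is
attained at $x=(1+\sqrt{33})/16$, and $\Gamma(0)=0.1733\ldots\times\vm$.

\textbf{(b)} The proofs of Theorems \ref{thm:lower} and \ref{thm:constr} also
apply to the gain that equals $1$ on $[0,\vm)$ and $0$ at $\vm$, since
$u_i=0$ almost everywhere on the set where $v_i=\vm$. The clock $\Theta_i$ is
then the time spent below the speed limit,
$\Gamma(z)=((\vm-z)^+)^2/(4\vm)$, and
\[
A_0=\frac{\vm}{T+h\sqrt{2\vm/w}} .
\]

\textbf{(c)} Inequality \eqref{eq:nec} also limits throughput. With
$T=\varepsilon=0$, a braking limit $A$ and a closing speed $w$ require the
time-headway $h\ge(\sqrt{2w\Gamma(0)}-w)/A$.
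\end{remark}

\section{Accelerations Under the Nonlinear CTH-Based Controller}\label{sec:upper}

We now show that the decentralized controller \eqref{eq:tsb} already attains
the order $\sqrt b$. The result holds for heterogeneous vehicles and for all
initial conditions in $D$. For a Lipschitz leader speed, set
\begin{equation}\label{eq:abar}
\bar\alpha=\max\big\{\|\dot v_0\|_\infty,\ |\rho_1(0)|,\ldots,|\rho_n(0)|\big\}.
\end{equation}
If all vehicles, including the leader, start at the same speed, then
$\bar\alpha=\|\dot v_0\|_\infty$.

\begin{theorem}\label{thm:upper}
Suppose that $h_i\ge h>0$ and $h_i\beta_i\Ht\le w$ for all $i$, and that
$v_0$ is Lipschitz. Every solution of \eqref{eq:model}, \eqref{eq:tsb} that
starts in $D$ satisfies, for all $t\ge0$ and $i=1,\ldots,n$,
\begin{align}
|u_i(t)|&\le\bar\alpha+\frac wh\Big(1+\sqrt{2(i-1)/\pi}\Big),\label{eq:up1}\\
|u_i(t)|&\le\bar\alpha+\frac2h\Big(\sqrt{w\vm/\pi}+w\Big).\label{eq:up2}
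\end{align}
\end{theorem}

Neither bound involves the initial spacings, and \eqref{eq:up2} does not
involve the position in the platoon. To compare with Section \ref{sec:lower},
let $A_{\rm c}$ be the infimum of the values $A>0$ for which there is
$\alpha>0$ such that \eqref{eq:tsb} gives $u_i\ge-A$ for all $n$, all states
\eqref{eq:free} and all $\alpha$-gentle leaders.

\begin{corollary}\label{cor:tsb}
Let $h_i=h$, $\beta_i=\beta$, and let $w,b$ be given by \eqref{eq:wb}. Then
\[
\sqrt{\frac{2\Gamma(0)b}{h}}-\Big(1+\frac1{2\beta h^2}\Big)b
\ \le\ A^*(w,0,\Ht/2)\ \le\ A_{\rm c}\ \le\ 2\sqrt{\frac{b\vm}{\pi h}}+2b .
\]
For the gain \eqref{eq:quad} and fixed $h,\beta$, we have
$\limsup_{\Ht\to0}A_{\rm c}/A^*(w,0,\Ht/2)<1.92$.
\end{corollary}

\begin{remark}\label{rem:length}
The square root is a collective effect. By \eqref{eq:up1}, the first follower
in Corollary \ref{cor:tsb} satisfies $|u_1|\le\bar\alpha+b$. To see how many
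vehicles are involved, let $A_0=\sqrt{2w\Gamma(0)}/h$ and let the leader stop
at the constant rate $A_0/10$. For small $\Ht$, inequality \eqref{eq:lower}
with $T=0$ and $\varepsilon=\Ht/2$ fails at $A=A_0/2$ once
$n\ge5\vm^2/(w\Gamma(0))$. Conversely, by \eqref{eq:up1}, the controller
\eqref{eq:tsb} cannot reach the deceleration $A_0/2$ before a position of
order $1/w$. The relevant platoon length is therefore of order $1/w$.
\end{remark}

\section{A CTH-Based Design With a Relative-Speed-Dependent Gain}\label{sec:design}

By Remark \ref{rem:class} and Corollary \ref{cor:opt}, reshaping the error
dynamics while keeping the closing speed and the tolerance cannot remove the
square root. We therefore let the spacing error depend on the preceding
vehicle, and suspend gap closing when the relative speed is large. For $B>0$,
consider
\begin{equation}\label{eq:new}
u_i=\rho_i+\omega(\rho_i)\,\beta_i\chi(v_i)\sigma(H_i),\qquad
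\omega(\rho)=\min\Big\{1,\ 2\Big(1-\frac{|\rho|}{B}\Big)^+\Big\}.
\end{equation}
This controller uses the same measurements as \eqref{eq:tsb}, and coincides
with it when $|\rho_i|\le B/2$.

\begin{theorem}\label{thm:new}
Let $B\ge2\beta_i\Ht$ for all $i$. Every solution of \eqref{eq:model},
\eqref{eq:new} that starts in $D$ exists for all $t\ge0$ and remains in $D$.
Moreover, the following hold.
\begin{enumerate}
\item Each $|H_i|$ is non-increasing. For all $v^*\in[0,\vm]$, $t\ge0$ and
$1\le p\le\infty$,
\begin{equation}\label{eq:Lp}
\|v_i-v^*\|_{[0,t],p}\le\|v_{i-1}-v^*\|_{[0,t],p}
+\Big(\frac{h_i}{p}\Big)^{1/p}\Big(|v_i(0)-v^*|+\frac{|H_i(0)|}{h_i}\Big),
\end{equation}
where $(h_i/p)^{1/p}$ is read as $1$ for $p=\infty$.

\item If $v_0\equiv v^*\in(0,\vm)$, the equilibrium $v_i=v^*$,
$s_i=r_i+h_iv^*$ is globally asymptotically stable in $D$.

\item If $v_0$ is Lipschitz, then $|u_i(t)|\le\max\{\bar\alpha,B\}$ for all
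$t\ge0$ and all $i$.

\item Let $h_i=h$, $\beta_i=\beta$ and $w=h\beta\Ht$. From the state
\eqref{eq:free}, behind an $\alpha$-gentle leader with any $\alpha>0$, all
speeds are non-increasing and the motion is $(w,X(0)/B,\Ht/2)$-admissible.
\end{enumerate}
\end{theorem}

With $B=2b$ and equal initial speeds, statement 3 gives the bound
$\max\{\|\dot v_0\|_\infty,2b\}$ for platoons of any length. Statement 4
identifies the cost in the stopping scenario: gap closing may fall behind by
$X(0)/B$. To leading order, no strategy has a smaller delay.

\begin{corollary}\label{cor:delay}
Fix $\chi$, a common time-headway $h$, and $\beta$. Let $\Ht\to0$ with
$w=h\beta\Ht$, and let $B=B(\Ht)$ satisfy $B\ge2\beta\Ht$ and
$B=o(\Ht^{1/2})$. If $B$ is achievable for $(w,T,\Ht/2)$, where $T=T(\Ht)$,
then
\[
\liminf_{\Ht\to0}\frac{T}{X(0)/B}\ge1 .
\]
\end{corollary}

In this range of braking limits, the memoryless and decentralized law
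\eqref{eq:new} thus has asymptotically the same delay as the best centralized
strategy with full preview.

\section{Numerical Evaluation of the Bounds}\label{sec:num}

Table \ref{tab:1} evaluates the bounds for the parameters of
\cite[Section 6.2.2]{TSB}: $\vm=25$ m/s, $h=0.8$ s,
$\beta=0.3125\ \mathrm{s}^{-2}$ and the gain \eqref{eq:quad}. The entries are
values of the formulas, not simulation results. They refer to the states
\eqref{eq:free} in the limit of a gentle leader. The lower bound is the
positive root of the equality in \eqref{eq:nec}, with $T=0$ and
$\varepsilon=\Ht/2$.

\begin{table}[ht]
\centering
\caption{Bounds on the worst deceleration, in m/s$^2$. Lower bounds are
rounded down and upper bounds are rounded up.}\label{tab:1}
\medskip
\begin{tabular}{||c|c|c|c|c|c||}
\hline
$\Ht$ (m) & $b$ & Lower bound & Upper bound & Bound of \cite{TSB},
& Upper bound for\\
 & & on $A_{\rm c}$ & on $A_{\rm c}$ & $\vm/h+b$ & \eqref{eq:new}, $B=2b$\\
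\hline\hline
12.5 & 3.906 & 0.95 & 20.3 & 35.2 & 7.82\\
2    & 0.625 & 1.15 & 6.24 & 31.9 & 1.25\\
0.5  & 0.156 & 0.85 & 2.81 & 31.5 & 0.32\\
0.1  & 0.031 & 0.48 & 1.18 & 31.3 & 0.07\\
\hline
\end{tabular}
\end{table}

The first row is the saturation used in \cite{TSB}. There the lower bound is
smaller than $b$ and shows no amplification. The limitation appears when the
saturation is tightened. For $\Ht=0.5$ m, some vehicle of a sufficiently long
platoon with a suitable gap must brake at more than $5b$, and for $\Ht=0.1$ m
at more than $15b$. In view of Remark \ref{rem:length}, these values describe
long streams of vehicles, not platoons of a few cars.

\section{Proofs}\label{sec:proofs}

Throughout this section we write $V=\vm$.

\begin{proof}[Proof of Lemma \ref{lem:H}]
The function $S=\sinh(H/\Ht)$ satisfies $\dot S=-h\beta\lambda S$. Hence
$S(t)=S(0)\exp(-h\beta\int_0^t\lambda)$, which gives the first three claims.
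If $H(0)=R>0$, then $S(t)\le\frac12e^z$ with
$z=R/\Ht-h\beta\int_0^t\lambda$. Since
$\sinh(z^++\frac12)\ge e^{z^+}\sinh\frac12\ge\frac12e^z$, we get
$H(t)/\Ht\le z^++\frac12$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:lower}]
Since $\Gamma(AT)>0$, we have $0<\bar v<V$ and $R>0$. Let
$\xi_i(t)=\int_0^tv_i$ and $P_i=h_iV+R$. By \eqref{eq:model} and
\eqref{eq:free},
\begin{equation}\label{eq:xi}
\xi_{i-1}(t)-\xi_i(t)=s_i(t)-s_i(0)=h_iv_i(t)+H_i(t)-P_i .
\end{equation}
Because $v_i,H_i\ge0$, this gives $\xi_i\le d+\sum_{j\le i}P_j$. The numbers
\[
L_i=\sup_{t\ge0}\big(\xi_i(t)-\bar vt\big),\qquad i=0,\ldots,n,
\]
are therefore finite, and $L_0\ge0$. The speed limit gives $t\ge\xi_n(t)/V$,
so that
\begin{equation}\label{eq:Ln}
L_n\le\Big(1-\frac{\bar v}{V}\Big)\Big(d+\sum_{i=1}^nP_i\Big).
\end{equation}

We next compare $L_{i-1}$ with $L_i$. Fix $i\ge1$ and $t\ge0$, and let
$y=(v_i(t)-\bar v)^+$. Integrating the bound $u_i\ge-A$ twice over
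$[t,t+y/A]$, we obtain
\begin{equation}\label{eq:par}
L_i\ge\xi_i(t+y/A)-\bar v\,(t+y/A)\ge\xi_i(t)-\bar vt+\frac{y^2}{2A}.
\end{equation}
The same bound gives $\frac{d}{dt}X(v_i)=-\chi(v_i)u_i\le A\chi(v_i)$. Since
$X(v_i(0))=0$ and $0\le\chi\le1$,
\[
A\Theta_i(t)\ge X(v_i(t))\ge X(\bar v)-y .
\]
By \eqref{eq:R}, it follows that $w(\Theta_i(t)-T)^+\ge R-wy/A$. Then
\eqref{eq:adm} yields
\begin{equation}\label{eq:Hy}
H_i(t)\le\frac{wy}{A}+\varepsilon .
\end{equation}
Combining \eqref{eq:xi}, \eqref{eq:par}, \eqref{eq:Hy} and
$v_i(t)\le\bar v+y$, we get
\begin{align*}
\xi_{i-1}(t)-\bar vt
&\le L_i+\Big(h_i+\frac wA\Big)y-\frac{y^2}{2A}+\varepsilon+h_i\bar v-P_i\\
&\le L_i+\frac{(h_iA+w)^2}{2A}+\varepsilon+h_i\bar v-P_i .
\end{align*}
The last expression does not depend on $t$, so it bounds $L_{i-1}$. Sum these
bounds over $i$, and use $L_0\ge0$, inequality \eqref{eq:Ln} and the identity
$h_i\bar v-P_i\bar v/V=-R\bar v/V$. This gives
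\[
0\le d+\sum_{i=1}^n\frac{(h_iA+w)^2}{2A}+n\varepsilon-n\frac{R\bar v}{V}.
\]
Finally, $R\bar v/V=w\Gamma(AT)/A$ by \eqref{eq:Gamma} and \eqref{eq:R}.
Multiplication by $2A/n$ gives \eqref{eq:lower}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:constr}]
By \eqref{eq:suff} we have $hA>2w$, and there is $\delta\in(0,\frac12]$ with
\begin{equation}\label{eq:delta}
(hA)^2-2w\,hA\ge2w\big(\Gamma(AT)+2\delta V\big).
\end{equation}
Set $\alpha=4\delta A/9$. Fix $R>0$ and an $\alpha$-gentle leader. If
$v_0\equiv V$, take $v_i\equiv V$ for all $i$. Assume from now on that
$v_0\not\equiv V$.

Extend all speeds by $V$ to negative times. Call $v:\mathbb R\to[0,V]$
\emph{regular} if it is non-increasing, Lipschitz with constant $A$, equal to
$V$ on $(-\infty,0]$, and not constant. The leader speed is regular. With
$x_i(t)=\int_0^tv_i-i(hV+R)$, the spacing errors are
\begin{equation}\label{eq:Hx}
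H_i=x_{i-1}-x_i-hv_i .
\end{equation}

\smallskip
\noindent\textbf{Step 1: construction of a regular $v_i$ from a regular
$v_{i-1}$.}
For $\tau\ge0$, the trial speed $V-A(t-\tau)^+$ produces the spacing error
\[
H^\tau(t)=R-\int_0^t(V-v_{i-1})+hA(t-\tau)^++\frac A2\big((t-\tau)^+\big)^2 .
\]
This function is non-increasing for $t\le\tau$ and increasing for
$t\ge\tau+V/A$. Its minimum $m(\tau)$ is therefore attained in
$[\tau,\tau+V/A]$ and is continuous in $\tau$. We have $m(0)=R$, because
$V-v_{i-1}(t)\le At$ for $t\ge0$. Also $m(\tau)\le H^\tau(\tau)\to-\infty$ as
$\tau\to+\infty$. Fix $\tau>0$ with $m(\tau)=0$, and let $\bar\tau$ be the
first zero of $H^\tau$ in $[\tau,+\infty)$. Define the continuous function
$v_i$ by
\[
v_i(t)=V-A(t-\tau)^+\quad(t\le\bar\tau),\qquad
h\dot v_i=v_{i-1}-v_i\quad(t>\bar\tau).
\]
Then $H_i=H^\tau\ge0$ up to time $\bar\tau$, and $H_i=0$ afterwards.

Let $\Delta=v_i-v_{i-1}$. The right derivative of $H^\tau$ at its minimum
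point $\bar\tau$ is $hA-\Delta(\bar\tau)$. It is non-negative, and it is zero
if $\bar\tau>\tau$. If $\bar\tau=\tau$, then
$\Delta(\bar\tau)=V-v_{i-1}(\tau)\ge0$. In both cases
$\Delta(\bar\tau)\in[0,hA]$. For $t>\bar\tau$ we have
$\dot\Delta=-\Delta/h-\dot v_{i-1}$ with $-\dot v_{i-1}\in[0,A]$, so $\Delta$
stays in $[0,hA]$. Hence $-A\le\dot v_i\le0$ on $\mathbb R$, and
$v_i\ge v_{i-1}\ge0$ for $t\ge\bar\tau$. By monotonicity, $v_i\ge0$ on
$\mathbb R$. Moreover, $v_i\not\equiv V$, since otherwise $H_i$ would become
negative. Thus $v_i$ is regular.

Suppose that $\bar\tau>\tau$. On $[\tau,\bar\tau]$ the function $\Delta$ is
non-increasing and ends at $hA$, so $\dot H_i=hA-\Delta\le0$ there. In
particular, $V-v_{i-1}(\tau)=\Delta(\tau)\ge hA$. Since $v_{i-1}$ is regular,
it follows that
\begin{equation}\label{eq:credit}
\bar\tau>\tau\quad\Longrightarrow\quad
R-H_i(\tau)=\int_0^\tau(V-v_{i-1})\ge\frac{Ah^2}{2}.
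\end{equation}
Whether or not $\bar\tau>\tau$, the error $H_i$ is non-increasing on
$\mathbb R$.

Inequality \eqref{eq:adm} with $\varepsilon=0$ holds for $0\le t\le\tau$,
where $\Theta_i=0$ and $H_i\le R$. It also holds for $t\ge\bar\tau$, where
$H_i=0$. Since $H_i\le R$, it remains to prove that
\begin{equation}\label{eq:goal}
R-H_i(t)\ge w\big(\Theta_i(t)-T\big)\qquad\text{for }\tau<t<\bar\tau .
\end{equation}
If $R<Ah^2/2$, then \eqref{eq:credit} shows that this interval is empty for
every vehicle. We may therefore assume that $R\ge Ah^2/2$.

\smallskip
\noindent\textbf{Step 2: a bound that propagates along the platoon.}
Define
\[
c=\min\Big\{\frac wA,\ \frac{(1-\delta)R}{V}\Big\},\qquad
\theta=h+c,\qquad \eta=R-cV,
\]
and
\[
J_i(t)=\eta+\int_t^{t+\theta}v_i-hv_i(t),\qquad t\in\mathbb R .
\]
We claim that
\begin{equation}\label{eq:J}
H_i\le J_i\quad\text{on }\mathbb R,\qquad i=1,\ldots,n .
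\end{equation}
Since $\theta\le3h/2$, we have
$\eta\ge\delta R\ge\delta Ah^2/2\ge\alpha\theta^2/2$. Hence
$J_0\ge\eta+cv_0-\alpha\theta^2/2\ge0$. As $H_i\ge0$, the claim follows by
induction once we show that $J_{i-1}\ge0$ implies $H_i\le J_i$.

Assume that $J_{i-1}\ge0$, and consider the $C^1$ function
$q(t)=x_{i-1}(t-\theta)-x_i(t)-\eta$. By \eqref{eq:Hx},
$H_i(t)-J_i(t)=q(t+\theta)$, so we have to show that $q\le0$. The three phases
of vehicle $i$ give the following.
\begin{itemize}
\item For $t\le\tau$, we have $x_i(t)=Vt-i(hV+R)$ and
$x_{i-1}(t-\theta)\le V(t-\theta)-(i-1)(hV+R)$. Hence
$q(t)\le R-cV-\eta=0$.
\item On $(\tau,\bar\tau)$, we have $\ddot q(t)=\dot v_{i-1}(t-\theta)+A\ge0$.
Hence $q$ is convex on $[\tau,\bar\tau]$.
\item For $t\ge\bar\tau$, we have $x_i+hv_i=x_{i-1}$. Hence
$q(t)+h\dot q(t)=-J_{i-1}(t-\theta)\le0$.
\end{itemize}
If $q(\bar\tau)>0$, the first two facts give $\dot q(\bar\tau)>0$, which
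contradicts the third. Thus $q(\bar\tau)\le0$, and convexity gives $q\le0$ on
$[\tau,\bar\tau]$. For $t\ge\bar\tau$ the function $e^{t/h}q(t)$ is
non-increasing, so $q\le0$ there as well. This proves \eqref{eq:J}.

\smallskip
\noindent\textbf{Step 3: proof of \eqref{eq:goal}.}
Let $\tau<t<\bar\tau$ and $z=t-\tau$. Then
$\Theta_i(t)=X(v_i(t))/A\le z$. By monotonicity of $H_i$ and \eqref{eq:J},
\begin{equation}\label{eq:shift}
0\le H_i(t)\le H_i(t-\theta)\le J_i(t-\theta).
\end{equation}

If $z\le\theta$, then $J_i(t-\theta)=R-Az^2/2$. Together with
\eqref{eq:credit} and $hA>2w$, this gives
\[
R-H_i(t)\ge\frac A2\max\{z^2,h^2\}\ge\frac{Ahz}{2}\ge wz,
\]
and \eqref{eq:goal} follows.

If $z>\theta$, set $\nu=v_i(t-\theta)=v_i(t)+A\theta\in(0,V)$. Then
$J_i(t-\theta)=\eta+c\nu-A\theta^2/2$, and \eqref{eq:shift} gives
\begin{equation}\label{eq:two}
R-H_i(t)\ge c(V-\nu)+\frac{A\theta^2}{2},\qquad
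c\nu\ge\frac{A\theta^2}{2}-\eta .
\end{equation}
We distinguish two cases.

\smallskip
\noindent\textbf{Case 1:} $c=w/A$. Since $V-\nu=A(z-\theta)$ and
$A\theta>2w$, the first inequality in \eqref{eq:two} gives
$R-H_i(t)\ge w(z-\theta)+w\theta=wz$. This implies \eqref{eq:goal}.

\smallskip
\noindent\textbf{Case 2:} $c=(1-\delta)R/V$. Here
$\eta=\delta cV/(1-\delta)\le2\delta wV/A$. Multiply the first inequality in
\eqref{eq:two} by $\nu$ and insert the second. This gives
\[
\nu\big(R-H_i(t)\big)\ge\frac{VA\theta^2}{2}-\eta(V-\nu)
\ge\frac{V}{2A}\big((A\theta)^2-4\delta wV\big).
\]
On the other hand, $X(v_i(t))\le X(\nu)+A\theta$, so \eqref{eq:Gamma} gives
\[
\nu w\big(\Theta_i(t)-T\big)\le\frac{w\nu}{A}\big(X(\nu)-AT+A\theta\big)
\le\frac{V}{2A}\big(2w\Gamma(AT)+2wA\theta\big).
\]
The function $y\mapsto y^2-2wy$ is increasing for $y\ge w$, so
\eqref{eq:delta} remains true with $A\theta$ in place of $hA$. The last two
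displays therefore imply \eqref{eq:goal}.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:opt}]
Let $A$ be achievable, with the constant $\alpha$. If $AT\ge X(0)$, then
\eqref{eq:nec} is trivial. Otherwise, apply Theorem \ref{thm:lower} to the
leader $v_0(t)=(V-\alpha t)^+$ and let $n\to\infty$.

The function $A\mapsto h^2A^2-2w\Gamma(AT)$ is continuous, strictly
increasing, negative at $0$ and unbounded. Hence $A_0$ exists and is unique.
If $A\le A_0$ is achievable, then \eqref{eq:nec} gives
\[
(hA+w+\varepsilon/h)^2\ge(hA+w)^2+2A\varepsilon\ge2w\Gamma(A_0T)=(hA_0)^2 .
\]
This proves the lower bound in \eqref{eq:opt}. If $A>A_0+2w/h$, then
$hA>2w+\sqrt{2w\Gamma(AT)}$, which implies \eqref{eq:suff}. By Theorem
\ref{thm:constr}, such an $A$ is achievable for every $\varepsilon\ge0$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:upper}]
The speeds take values in $[0,V]$ and satisfy
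\begin{equation}\label{eq:chain}
h_k\dot v_k=v_{k-1}-v_k+f_k,\qquad f_k=h_k\beta_k\chi(v_k)\sigma(H_k).
\end{equation}
By Lemma \ref{lem:H}, each $f_k$ keeps its sign. After extension by zero, it
therefore takes values in an interval of length $w$.

Fix $i$. Let $\gamma_k(t)=h_k^{-1}e^{-t/h_k}$ for $t\ge0$, and let
$K_j=\gamma_i*\gamma_{i-1}*\cdots*\gamma_{i-j+1}$ for $1\le j\le i$. The
Laplace transform of $\gamma_k$ factors as
\[
\frac1{1+h_ks}=\frac1{1+hs}\Big(\frac h{h_k}+\Big(1-\frac h{h_k}\Big)\frac1{1+h_ks}\Big).
\]
Thus $K_j$ is the convolution of a probability measure with the density
$t^{j-1}e^{-t/h}/(h^j(j-1)!)$ on $\mathbb R_+$. That density is maximal at
$t=(j-1)h$. Stirling's inequality $k!\ge\sqrt{2\pi k}\,(k/e)^k$ gives
\begin{equation}\label{eq:K}
\|K_1\|_\infty\le\frac1h,\qquad
\|K_j\|_\infty\le\frac1{h\sqrt{2\pi(j-1)}}\quad(j\ge2).
\end{equation}
A convolution of log-concave densities is log-concave \cite{Prekopa}. Hence
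$K_j$ is unimodal, and its total variation on $\mathbb R$ is
$2\|K_j\|_\infty$. Consequently,
$\int|K_j(t+y)-K_j(t)|\,dt\le2|y|\,\|K_j\|_\infty$ for all $y$. Suppose that
$f$ takes values in an interval of length $l$. Subtracting the midpoint of
this interval from $f$, we conclude that
\begin{equation}\label{eq:lip}
K_j*f\ \text{ is Lipschitz with constant }\ l\,\|K_j\|_\infty .
\end{equation}

Let $1\le m\le i$. By linearity of \eqref{eq:chain},
\begin{equation}\label{eq:split}
v_i=\zeta_i+\sum_{j=1}^mK_j*f_{i-j+1},
\end{equation}
where $\zeta_{i-m}=v_{i-m}$, and $h_k\dot\zeta_k=\zeta_{k-1}-\zeta_k$ with
$\zeta_k(0)=v_k(0)$ for $i-m<k\le i$. By \eqref{eq:K}, \eqref{eq:lip} and
$\sum_{k=1}^{m-1}k^{-1/2}\le2\sqrt{m-1}$, the sum in \eqref{eq:split} is
Lipschitz with constant
\begin{equation}\label{eq:sum}
\frac wh\Big(1+\sqrt{2(m-1)/\pi}\Big).
\end{equation}

First take $m=i$. The derivatives $a_k=\dot\zeta_k$ satisfy
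$h_k\dot a_k=a_{k-1}-a_k$, with $a_k(0)=\rho_k(0)$ and $a_0=\dot v_0$. By
induction, $|a_k|\le\bar\alpha$ for all $k$. This proves \eqref{eq:up1}.

For general $m$, write $\zeta_i=\zeta_i^0+K_m*(v_{i-m}-v_{i-m}(0))$, where
$\zeta^0$ solves the same equations as $\zeta$ with the constant input
$v_{i-m}(0)$. The preceding argument gives $|\dot\zeta_i^0|\le\bar\alpha$.
Then \eqref{eq:lip} with $l=V$ gives
\begin{equation}\label{eq:zeta}
|\dot\zeta_i|\le\bar\alpha+V\|K_m\|_\infty .
\end{equation}
Let $N=\lceil V/(2w)\rceil$. If $i\le N$, then $i-1\le V/(2w)$, and
\eqref{eq:up2} follows from \eqref{eq:up1}. If $i>N$, take $m=N+1$. From
\eqref{eq:K}, \eqref{eq:sum}, \eqref{eq:zeta} and $V/(2w)\le N\le V/(2w)+1$,
we get
\[
h\big(|u_i|-\bar\alpha\big)\le\frac{V}{\sqrt{2\pi N}}+w+w\sqrt{\frac{2N}{\pi}}
\le2\sqrt{\frac{wV}{\pi}}+w+w\sqrt{\frac2\pi}.
\]
This implies \eqref{eq:up2}. Since $u_i$ is continuous, the bounds hold at
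every $t\ge0$.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:tsb}]
The first inequality is \eqref{eq:opt} with $T=0$ and
$\varepsilon=b/(2\beta)$. The second holds because \eqref{eq:tsb} produces
$(w,0,\Ht/2)$-admissible motions. The third follows from \eqref{eq:up2}, since
$\bar\alpha\le\alpha$ for the state \eqref{eq:free} and an $\alpha$-gentle
leader. As $\Ht\to0$, the ratio of the two outer bounds tends to
$\sqrt{2V/(\pi\Gamma(0))}$. For the gain \eqref{eq:quad} this equals
$1.916\ldots$
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:new}]
The functions $\omega$, $\chi$ and $\sigma$ are bounded and globally
Lipschitz, so solutions are unique and exist for all $t\ge0$. When
$v_i\notin(0,V)$, we have $h_i\dot v_i=v_{i-1}-v_i$. By induction on $i$, no
speed can leave $[0,V]$. Moreover,
\begin{equation}\label{eq:Hnew}
\dot H_i=-h_i\beta_i\,\omega(\rho_i)\chi(v_i)\,\sigma(H_i).
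\end{equation}
By Lemma \ref{lem:H}, $H_i$ keeps its sign and $|H_i|$ is non-increasing.
Hence $H_i(t)\ge\min\{H_i(0),0\}>\ell_i-r_i$, and $D$ is invariant.

\smallskip
\noindent\textbf{Statement 1.} We use the convolution argument of
\cite[Theorem 3]{TSB}. We have $h_i\dot v_i=v_{i-1}-v_i-\dot H_i$. With
$\gamma_i(t)=h_i^{-1}e^{-t/h_i}$, this gives
\begin{equation}\label{eq:voc}
v_i-v^*=\gamma_i*(v_{i-1}-v^*)+h_i\big(v_i(0)-v^*\big)\gamma_i-\gamma_i*\dot H_i .
\end{equation}
Monotonicity of $H_i$ gives $\int_0^\infty|\dot H_i|\le|H_i(0)|$. The kernel
$\gamma_i$ has $L^1$ norm $1$ and $L^p$ norm $h_i^{-1}(h_i/p)^{1/p}$. Young's
convolution inequality now yields \eqref{eq:Lp}.

\smallskip
\noindent\textbf{Statement 2.} Lyapunov stability follows from \eqref{eq:Lp}
with $p=\infty$ and from $|H_i(t)|\le|H_i(0)|$. If $v_{i-1}(t)\to v^*$, then
\eqref{eq:voc} and the integrability of $\dot H_i$ give $v_i(t)\to v^*$. By
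induction, all speeds converge to $v^*$. Hence
$\omega(\rho_i)\chi(v_i)\to\chi(v^*)>0$, and Lemma \ref{lem:H} applied to
\eqref{eq:Hnew} gives $H_i(t)\to0$.

\smallskip
\noindent\textbf{Statement 3.} Let $g_i=\beta_i\chi(v_i)\sigma(H_i)$, so that
$|g_i|\le B/2$. Then
\begin{equation}\label{eq:ub}
|u_i|\le|\rho_i|+(B-|\rho_i|)^+=\max\{|\rho_i|,B\}.
\end{equation}
Let $M=\max\{\bar\alpha,B\}$, and assume that $|\dot v_{i-1}|\le M$, which is
true for $i=1$. When $|\rho_i|>M$, we have $\omega(\rho_i)=0$ and
$h_i\dot\rho_i=\dot v_{i-1}-\rho_i$, so $|\rho_i|$ decreases. Since
$|\rho_i(0)|\le M$, it follows that $|\rho_i|\le M$ at all times. By
\eqref{eq:ub}, $|u_i|\le M$, which completes the induction.

\smallskip
\noindent\textbf{Statement 4.} Here $H_i\ge0$ and $0\le g_i\le B/2$. We first
show by induction that $u_i\le0$. Assume that $\dot v_{i-1}\le0$, and set
$q=\rho_i+g_i$. Then $q(0)=0$ and $u_i\le q$. Since $\sigma'\ge0$ and
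$\dot H_i\le0$, there is a constant $C$ such that
\[
\dot q=\frac{\dot v_{i-1}}{h}+\Big(\beta\chi'(v_i)\sigma(H_i)-\frac1h\Big)u_i
+\beta\chi(v_i)\sigma'(H_i)\dot H_i\le C|u_i| .
\]
At a time where $q>0$, we have $\rho_i>-B/2$. If $\rho_i\le B/2$, then
$u_i=q$. If $\rho_i>B/2$, then $0<u_i\le q$. Thus $\dot q\le Cq$ on the set
where $q>0$, and Gronwall's inequality gives $q\le0$. Hence $u_i\le0$.

Next, if $\omega(\rho_i)<1$, then $|\rho_i|\ge B(1-\omega(\rho_i)/2)$, and
therefore
\[
|u_i|\ge|\rho_i|-\frac B2\,\omega(\rho_i)\ge B\big(1-\omega(\rho_i)\big).
\]
The inequality $|u_i|\ge B(1-\omega(\rho_i))$ is trivial when
$\omega(\rho_i)=1$. Using $|u_i|=-\dot v_i$, we obtain
\[
\int_0^t\big(1-\omega(\rho_i)\big)\chi(v_i)
\le-\frac1B\int_0^t\chi(v_i)\dot v_i=\frac{X(v_i(t))}{B}\le\frac{X(0)}{B}.
\]
Hence $\int_0^t\omega(\rho_i)\chi(v_i)\ge(\Theta_i(t)-X(0)/B)^+$. Lemma
\ref{lem:H} applied to \eqref{eq:Hnew} gives \eqref{eq:adm} with $T=X(0)/B$
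and $\varepsilon=\Ht/2$.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:delay}]
By \eqref{eq:nec}, $\Gamma(BT)\le\big((hB+w)^2+B\Ht\big)/(2w)$. The right-hand
side tends to zero, because $w=h\beta\Ht$ and $B^2=o(\Ht)$. Since $\Gamma$ is
non-increasing and positive on $[0,X(0))$, we get $\liminf BT\ge X(0)$.
\end{proof}

\section{Conclusions}\label{sec:conc}

Saturating the spacing feedback of the controller of \cite{TSB} at a small
level $b$ adds at most $b$ to the acceleration of a single follower that
starts at the leader's speed. In a long platoon approaching a stop, it leaves
a worst-case braking of order $\sqrt b$. No strategy with the same speed
bounds and spacing-error estimate avoids this. For a common time-headway and
equal surplus gaps, we identified the optimal constant and its dependence on
an allowed delay in gap closing. Suspending gap closing at large relative
speeds restores a bound of order $b$, with an asymptotically minimal delay.

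Two questions remain open. The construction of Theorem \ref{thm:constr} uses
preview, and we do not know whether a causal controller attains the constant
in \eqref{eq:law} when no delay is allowed. For unequal surplus gaps or
unequal time-headways, the optimal constant has not been determined either.

\end{document}
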